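# The Generalized Minimum Branch Vertices Problem: A Sharp Upper Bound and the Limits of Local Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a graph whose vertices are partitioned into $k$ clusters, the Generalized Minimum Branch Vertices problem asks for a tree that meets each cluster once and has as few vertices of degree above two as possible. Carrabs, Cerulli, D'Ambrosio and Laureana described facets of its polytope for a class of instances that we call admissible. We determine how much the worst-case lower bound on this class can be improved. First, we prove that every 2-connected graph on $n$ vertices has a spanning tree with at most $\lfloor (n-2)/4\rfloor$ branch vertices, which is sharp for every $n\ge3$. Hence the optimum of an admissible instance is at most $(k-2)/4$. Second, for $k\ge 4400t$, we construct an admissible instance, with large clusters, whose optimum is at least $k/4-1100t$, while all valid inequalities involving the branch variables of at most $t$ clusters together give the lower bound zero. For $t=o(k)$, the worst-case additive gap is therefore $(1/4-o(1))k$. Unless P = NP, no polynomial-time lower bound improves the constant $1/4$.

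**Keywords** Generalized network design · Spanning tree · Branch vertices · Integrality gap · 2-connected graph

**Mathematics Subject Classification** 90C10 · 90C35 · 90C57 · 05C05

## 1 Introduction

In this paper, we study the quality of linear relaxations of the *Generalized Minimum Branch Vertices* (GMBV) *problem*. The input is a graph whose vertices are partitioned into $k$ clusters. The task is to choose one vertex per cluster, and a tree on the chosen vertices, minimizing the number of *branch vertices*, those of degree at least three. With singleton clusters, this is the Minimum Branch Vertices (MBV) problem of Gargano et al. [2], where branch vertices model switches in an optical network.

Silvestri et al. [3] studied the MBV polytope. Carrabs et al. [1] introduced the GMBV problem and, under two connectivity assumptions, found the dimension of its polytope and several families of facets. Each of their inequalities contains at most one branch variable. It is natural to ask how much can be gained from further facets, possibly with many branch variables.

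An answer requires knowing how large the optimum can be. Any tree on $n\ge2$ vertices has at most $(n-2)/2$ branch vertices. DeBiasio and Lo [4] obtained an asymptotically sharp bound for graphs of linear minimum degree. For 2-connected cubic graphs, Goedgebeur et al. [5] bounded the minimum number of leaves, and hence of branch vertices, with coefficient $13/85$. Ma and Pan [6] recently obtained the sharp coefficient $1/10$. We know of no earlier bound with coefficient below $1/2$ for arbitrary 2-connected graphs. For maximizing the number of non-branch vertices in a connected graph, Chimani and Spoerhase [7] gave a $6/11$-approximation and proved APX-hardness.

We call an instance *admissible* if it satisfies the standing assumptions of [1, Sect. 5], and we prove the following.

1. Every 2-connected graph on $n$ vertices has a spanning tree with at most $\lfloor(n-2)/4\rfloor$ branch vertices, and this is sharp for every $n\geq 3$. Consequently, admissible instances have optimum at most $(k-2)/4$.
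2. For $k\ge4400t$, some admissible instance has optimum at least $k/4-1100t$, although the relaxation by *all* valid inequalities with branch variables from at most $t$ clusters has value zero.
3. For each fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish admissible instances with optimum zero from those with optimum at least $k/4-k^{\varepsilon}$.

Thus the worst-case additive gap of the relaxation in [1] is $k/4-O(1)$. Adding every valid inequality with $o(k)$ branch variables leaves the coefficient $1/4$ unchanged. The instances in items 2 and 3 have large clusters, and these two results make no claim about the MBV problem.

Some of our tools are borrowed. Reductions at small cuts and rings of two-terminal gadgets appear in work on cubic graphs [5, 6]. The cyclic labels of Sect. 5.2 form a voltage lift [8]. Hiding a global congruence from local tests is a familiar idea in lower bounds for proof systems; see [9].

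Sect. 2 fixes the notation, and Sect. 3 defines the relaxations. Sect. 4 proves the upper bound, and Sect. 5 gives the matching constructions. Sect. 6 contains conclusions.

## 2 Definition of the Problem and Notation

Let $G=(V,E)$ be a finite simple graph with $n$ vertices, partitioned into clusters $V_1,\dots,V_k$, with no edge inside a cluster. We write $V_{h(v)}$ for the cluster of $v$, $N(v)$ for its neighbourhood, $\delta(v)$ for its incident edges, and $d(v)$ for its degree.

A *transversal* is a subgraph induced by one vertex from each cluster. A *generalized spanning tree* (*gst*) is a spanning tree of a transversal. We denote by $\mathrm{opt}(G)$ the least number of branch vertices in a gst, with $\mathrm{opt}(G)=\infty$ if there is none. When no clusters are specified, they are singletons.

Following [1], $G$ is *$u$-connected* if some connected transversal contains $u$. A vertex $v$ is a *generalized cut vertex* if $G-V_{h(v)}$ fails to be $u$-connected for some $u\in N(v)$.

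**Definition 2.1** $G$ is *admissible* if $k\ge4$, every vertex has neighbours in at least three clusters, and the following hold:

- (A1) $G$ has no generalized cut vertex;
- (A2) there are sets $S_1\subset\dots\subset S_{n-k}\subset V$, with $|S_i|=i$ and none containing a whole cluster, such that no $G-S_i$ has a generalized cut vertex.

An *ear* of a subgraph is a path with two distinct ends in the subgraph, whose edges and inner vertices lie outside it. We use three standard facts; see [10].

- (F1) Adding an ear preserves 2-connectivity. A 2-connected graph can be built from any of its 2-connected subgraphs by successively adding ears.
- (F2) If $G$ is 2-connected and $G-xy$ is not, then the blocks of $G-xy$ form a chain $B_1,\dots,B_j$ with $j\ge2$. The vertex $x$ lies only in $B_1$, and $y$ lies only in $B_j$.
- (F3) A graph on $n$ vertices with minimum degree at least $(n-1)/2$ has a Hamiltonian path (Dirac).

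## 3 Mathematical Formulation

The formulation of [1] has binary variables $x_e$ for selected edges, $y_v$ for selected vertices, and *branch variables* $z_v$. It minimizes $\sum_v z_v$. Its polytope $P(G)$ is the convex hull of the binary vectors $(x,y,z)$ such that $(x,y)$ is the incidence vector of a gst and $z_v=1$ at every branch vertex of that gst.

Apart from bounds on the variables, $z$ appears in [1] only in the constraints

$$x(\delta(v))-2y_v\le(d(v)-2)z_v \tag{1}$$

and in their strengthenings

$$\sum_{u\in H}x_{uv}-2y_v\le(\bar d_H(v)-2)z_v. \tag{2}$$

Here $H\subseteq N(v)$ meets exactly $\bar d_H(v)\ge3$ clusters.

**Definition 3.1** A linear inequality is *$t$-local* if the vertices $v$ for which $z_v$ has a nonzero coefficient lie in at most $t$ clusters. We denote by $\mathrm{LP}_t(G)$ the minimum of $\sum_v z_v$ subject to all $t$-local inequalities valid for $P(G)$.

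The coefficients of $x$ and $y$ are unrestricted. Every inequality of [1] is 1-local, and

$$0\le \mathrm{LP}_1(G)\le\dots\le \mathrm{LP}_k(G)=\mathrm{opt}(G).$$

We study the worst-case additive gap

$$\Gamma_t(k)=\sup\{\mathrm{opt}(G)-\mathrm{LP}_t(G): G\text{ is admissible and has }k\text{ clusters}\}.$$

## 4 Properties of 2-Connected and Admissible Graphs

In this section, we bound the optimum of a 2-connected graph and then transfer the bound to admissible graphs.

### 4.1 Reducible Configurations

A vertex is *thin* if it has degree two, and *thick* if it has larger degree. We consider five configurations:

- (C1) two adjacent thin vertices;
- (C2) a vertex with four thin neighbours;
- (C3) vertices $u,v$ with two common thin neighbours, where $d(v)=3$;
- (C4) vertices $u,v$ with three common thin neighbours, where $d(v)=4$;
- (C5) a thin vertex $a$ with neighbours $u,v$ such that $G-a$ is 2-connected, $v$ has exactly three neighbours, all thin, and $u$ has a thin neighbour other than $a$.

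For $S\subset V$ with $|V\setminus S|\ge2$, let $G\circ S$ be the graph on $V\setminus S$ in which two vertices are adjacent if $G$ has a path between them with all inner vertices in $S$. Its edges outside $E$ are *virtual*.

If $G$ is 2-connected, then $G\circ S$ is 2-connected or a single edge. Indeed, for $w\notin S$, any path of $G-w$ with ends outside $S$ yields a walk in $(G\circ S)-w$.

To *hang* a path at a vertex $u$ of a tree is to add the path, together with the edge from $u$ to its first vertex. Only $u$ can become a branch vertex in this way.

**Lemma 4.1** *Let $G$ be 2-connected, with $n\ge6$, and contain one of (C1)–(C5). Then there is a graph $G'$, which is 2-connected or a single edge, satisfying one of the following:*

- *(a) $G'$ has $n-1$ vertices, and each of its spanning trees yields a spanning tree of $G$ with no additional branch vertex;*
- *(b) $G'$ has $n-4$ vertices, and each of its spanning trees yields a spanning tree of $G$ with at most one additional branch vertex.*

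*Proof* We treat the configurations in order, each time assuming that the earlier ones are absent. Throughout, $T'$ is a spanning tree of $G'$. We obtain (a) for (C1), and (b) for the others.

(C1) Let $p,q$ be adjacent thin vertices, and let $r$ be the other neighbour of $q$. Then $pr\notin E$, since otherwise $r$ is a cut vertex. Take $G'=G\circ\{q\}$. Its only virtual edge is $pr$, and $p$ has degree two in $G'$. If $T'$ uses $pr$, subdivide it by $q$. Otherwise $p$ is a leaf of $T'$, and we hang $q$ at $p$.

(C2) Let $S$ consist of four thin neighbours of $u$, and take $G'=G\circ S$. The vertices of $S$ are pairwise nonadjacent, so each virtual edge joins $u$ to the other neighbour of a vertex of $S$. Subdivide each virtual edge of $T'$ by one such vertex, and hang the remaining vertices of $S$ at $u$.

(C3) Let $a,b$ be the common thin neighbours, and let $p$ be the third neighbour of $v$. We have $p\ne u$, since otherwise $u$ is a cut vertex. Take $G'=G\circ\{u,v,a,b\}$. Each end of a virtual edge is $p$ or a neighbour of $u$.

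If $T'$ has no virtual edge, hang the path $v\,a\,u\,b$ at $p$. Otherwise, delete the virtual edges of $T'$ and add the path $v\,a\,u\,b$. For each vertex $w$ that was an end of a deleted edge, add $wv$ if $w=p$, and $wu$ if not. The result is a connected spanning subgraph of $G$. No vertex of $T'$ has gained degree, and $v,a,b$ have degree at most two. In any spanning tree of this subgraph, only $u$ can be a new branch vertex.

(C4) Let $a,b,c$ be the common thin neighbours, and let $p$ be the fourth neighbour of $v$. Again $p\ne u$. Take $G'=G\circ\{v,a,b,c\}$, whose only possible virtual edge is $up$. If $T'$ uses this virtual edge, replace it by $u\,a\,v\,p$. Otherwise, hang $a\,v$ at $u$. In both cases, hang $b$ and $c$ at $u$.

(C5) Write $N(v)=\{a,b,w\}$, and let $c\ne a$ be a thin neighbour of $u$. Since (C3) is absent, $c\notin\{b,w\}$. Let $b^*$ be the neighbour of $b$ other than $v$, and $c^*$ the neighbour of $c$ other than $u$. Since (C1) is absent, $u,b^*,c^*$ are thick.

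Take $G'=(G-a)\circ\{v,b,c\}$. Its only possible virtual edges are $wb^*$ and $uc^*$, which are distinct because $w$ is thin. If $T'$ uses $wb^*$ as a virtual edge, replace it by $w\,v\,b\,b^*$ and hang $a$ at $u$. Otherwise, hang $a\,v\,b$ at $u$. If $T'$ uses $uc^*$ as a virtual edge, subdivide it by $c$. Otherwise, hang $c$ at $u$. □

A 2-connected graph is *minimally 2-connected* if deleting any edge destroys 2-connectivity.

**Lemma 4.2** *Every minimally 2-connected graph $G$ with $n\ge6$ contains one of (C1)–(C5).*

*Proof* Assume that (C1) and (C2) are absent. Suppose that $G$ is built by ears from a proper 2-connected subgraph. The last ear is not a single edge, by minimality, and its inner vertices are thin. Hence:

(∗) the last ear is a path $u\,a\,v$, with $a$ thin, $u,v$ thick, and $G-a$ 2-connected.

We distinguish two cases.

*Case 1: no two thick vertices are adjacent.* Since (C2) is absent, each thick vertex has exactly three neighbours, all thin. Since (C1) is absent, $G$ is not a cycle. Building $G$ from one of its cycles and applying (∗) gives (C5).

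*Case 2: some two thick vertices are adjacent.* Among all ordered pairs $(x,y)$ of adjacent thick vertices, choose one for which the block $H$ of $G-xy$ containing $x$ has the fewest vertices. Let $H=B_1,\dots,B_j$ be the chain given by (F2), and let $s$ be the vertex shared by $B_1$ and $B_2$.

The vertex $x$ has at least two neighbours in $H$, so $H$ is 2-connected and $s$ is thick. Every edge at a vertex of $H-\{x,s\}$ lies in $H$, and $xy$ is the only edge at $x$ outside $H$. Let $O$ be the union of $xy$ and $B_2,\dots,B_j$. For any $x$–$s$ path $Q$ in $H$, the graph $O\cup Q$ is a closed ring of edges and 2-connected graphs, so it is 2-connected.

We claim that no edge $pq$ of $H$ has two thick ends. Otherwise, choose $Q$ in $H-pq$. Then $O\cup Q$ lies in a single block of $G-pq$. By (F2), one of the two end blocks of $G-pq$, say the one containing $p$, has no edge of $O$. This block lies in $H-q$, so the pair $(p,q)$ contradicts the choice of $(x,y)$.

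Thus every edge of $H$ joins a thick vertex to a thin one. Suppose first that $x$ and $s$ are the only thick vertices of $H$. Then the rest of $H$ consists of two or three common thin neighbours of $x$ and $s$. This is (C3) or (C4), with $v=x$ and $u=s$.

Suppose now that $H$ has another thick vertex. Let $G_0$ be the union of $O$, one $x$–$s$ path in $H$, and all $x$–$s$ paths of length two in $H$. The graph $G_0$ is 2-connected. A thick vertex of $H-\{x,s\}$ meets at most two edges of $G_0$, so $G_0\ne G$.

Build $G$ from $G_0$ and apply (∗). The ear $u\,a\,v$ lies in $H$, and $\{u,v\}\ne\{x,s\}$ because $a\notin G_0$. We may therefore assume $v\notin\{x,s\}$. All neighbours of $v$ are thin, so there are exactly three of them. The vertex $u$ has a second neighbour in $H$, which is also thin. This is (C5). □

### 4.2 The Sharp Bound

**Proposition 4.1** *Every 2-connected graph on $n$ vertices has a spanning tree with at most $\lfloor(n-2)/4\rfloor$ branch vertices, and such a tree can be found in polynomial time. For every $n\ge3$, some 2-connected graph on $n$ vertices has no spanning tree with fewer.*

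*Proof* We use induction on $n$, including the single edge as the case $n=2$. For $n\le5$, there is a Hamiltonian path by (F3). For $n\ge6$, delete edges until the graph is minimally 2-connected, and apply Lemmas 4.2 and 4.1. We obtain at most $(n-3)/4$ branch vertices in case (a), and at most $(n-6)/4+1=(n-2)/4$ in case (b). There are at most $n$ reductions, each of which can be found and undone in polynomial time.

For sharpness, cycles suffice when $n\le5$. Let $G_1=K_{2,4}$, and mark its pair of thick vertices. To obtain $G_{j+1}$ from $G_j$, take a thin vertex with neighbours $p,q$, and replace it by a copy of $K_{2,3}$. Join one degree-three vertex of the copy to $p$ and the other to $q$, and mark these two vertices as a pair. This amounts to subdividing edges and adding two ears.

Hence $G_j$ is 2-connected, has $4j+2$ vertices, and has $j$ disjoint marked pairs. Deleting any marked pair leaves at least four components. Deleting two non-branch vertices from a tree leaves at most three. Therefore every spanning tree has a branch vertex in each marked pair. Subdividing an edge up to three times preserves this argument and covers the remaining values of $n$. □

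### 4.3 Admissible Graphs

**Proposition 4.2** *If $G$ is admissible, then $\mathrm{opt}(G)\le(k-2)/4$. Given the sets in (A2), a gst meeting this bound can be found in polynomial time.*

*Proof* Put $S_0=\emptyset$. We first show that each $G-S_i$ has an edge. Otherwise, let $G-S_{i+1}$ be the first edgeless graph in the sequence, and let $S_{i+1}\setminus S_i=\{v\}$. Then $v$ has a neighbour in $G-S_i$, and deleting its cluster from $G-S_i$ leaves an edgeless graph with $k-1\ge2$ clusters. So $v$ is a generalized cut vertex of $G-S_i$, a contradiction.

The graph $F=G-S_{n-k}$ is a transversal without generalized cut vertices. Thus $F-v$ is connected whenever $v$ has a neighbour in $F$. Since $F$ has an edge, it follows that $F$ is connected, and then that it is 2-connected. Apply Proposition 4.1 to $F$. □

**Remark 4.1** Assumption (A2) cannot be dropped. For odd $k\ge7$, take a tree $F$ on $k-3$ singleton clusters, with all degrees one or three. Add three clusters, each having, for every triple of vertices of $F$, one vertex adjacent to exactly that triple.

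Deleting a vertex of $F$ leaves at most three components, and any one of the new clusters can rejoin them, so (A1) holds. A gst uses at most nine new edges, and hence omits at most six edges of $F$. It therefore has at least $(k-5)/2-12$ branch vertices.

## 5 Polyhedral Analysis

In this section, we show that Proposition 4.2 also determines the worst-case gap. We first embed an arbitrary gadget in an admissible instance. We then build a gadget whose branch vertices are invisible to local inequalities.

### 5.1 Embedding a Segment

A *segment* is a clustered graph $D$ with two distinguished singleton clusters $\{\alpha\}$ and $\{\omega\}$. A *string of $m$ squares* consists of $m$ disjoint 4-cycles, the $j$-th having opposite vertices $u_j,v_j$, together with the edges $v_ju_{j+1}$ for $j<m$. Its ends are $u_1$ and $v_m$.

Let $D$ have at most $4m$ clusters, and let $k\ge156m$. Put

$$R=\left\lfloor\frac{k-3}{4m}\right\rfloor,\qquad \ell_1=\dots=\ell_{R-1}=4m,\qquad \ell_R=k-3-4m(R-1).$$

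We build a graph $G(D,m,k)$ with $k$ clusters in three steps.

1. For $1\le i\le R$, let $D_i$ be a copy of $D$, prolonged at $\omega$ by a path of new singleton clusters until it has $\ell_i$ clusters. Call its ends $\alpha_i$ and $\omega_i$. Add the *links* $\omega_i\alpha_{i+1}$ for $i<R$. The vertices of the graphs $D_i$ are *segment vertices*.

2. Let $N_i$ be a string of $m$ squares, prolonged at one end by a path until it has $\ell_i$ vertices. Call its ends $\alpha_i'$ and $\omega_i'$. Add the links $\omega_i'\alpha_{i+1}'$, with indices modulo $R$. This gives the *necklace* $N$, which is 2-connected and has maximum degree three. Place one vertex of $N_i$ in each cluster of $D_i$, putting $\alpha_i'$ with $\alpha_i$ and $\omega_i'$ with $\omega_i$.

3. Add three new clusters. For each segment vertex $p$, let $p'$ be the necklace vertex in its cluster. Create a triangle of *guards* $p^1,p^2,p^3$, one in each new cluster. Join each of them to $p$ and to the neighbours of $p'$ in $N$.

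Let $T$ be a gst of $D$ in which $\alpha$ and $\omega$ are leaves. Its *extension* $\widehat T$ consists of the $R$ copies of $T$, the prolongations and links from step 1, and the path $\omega_R\,\omega_R^1\,\omega_R^2\,\omega_R^3$. It is a gst of $G(D,m,k)$, and its branch vertices are exactly the copies of those of $T$. Moreover, the incidence vector of $\widehat T$ is an affine function of that of $T$.

**Lemma 5.1** *The graph $G=G(D,m,k)$ is admissible, and sets as in (A2) can be computed in polynomial time. If $\mathrm{opt}(D)\ge m$, possibly $\mathrm{opt}(D)=\infty$, then $\mathrm{opt}(G)\ge k/4-39m$.*

*Proof* Every segment or necklace vertex has neighbours in all three guard clusters. Every guard has neighbours in the other two guard clusters and in a third cluster.

Order the vertices as follows: the necklace together with one guard triangle, then the other guards, and finally the segment vertices. Consider an initial part of this order with at least $k$ vertices. We claim that each of its vertices lies in a 2-connected transversal within that part.

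Every guard has at least two neighbours in $N$. So $N$ together with any one guard from each guard cluster is 2-connected, which settles the claim for necklace vertices and guards. For a segment vertex $p$, take $N-p'$ together with $p,p^1,p^2,p^3$. Here $p^1$ takes the place of $p'$ in the necklace. Then $p^2,p^3,p$ can be added in turn, each with at least two neighbours already present. This proves the claim.

If $u$ lies in a 2-connected transversal, then deleting any other cluster leaves a $u$-connected graph. Hence none of these initial parts has a generalized cut vertex. This gives (A1), and also (A2), with $S_i$ the last $i$ vertices of the order.

Now let $T$ be a gst of $G$, and let $U_i$ be the set of its vertices in $D_i\cup N_i$. Call $i$ *touched* if an edge of $T$ joins $U_i$ to a guard. The tree contains three guards, each with at most four neighbours that are not guards. So between one and twelve indices are touched.

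If $i$ is untouched, the edges of $T$ leaving $U_i$ are links. There is at most one to $U_{i-1}$ and at most one to $U_{i+1}$, because $T$ selects only one of $\alpha_i,\alpha_i'$ and only one of $\omega_i,\omega_i'$. Call an untouched index $i$ *crossed* if $T$ has both these links and $T[U_i]$ is connected.

A cyclic interval of untouched indices contains at most two that are not crossed. Indeed, suppose that $i,j,l$ are three such indices, in this order. A path in $T$ from $U_j$ to a guard must pass through $U_i$ or $U_l$, say $U_i$, entering by one link and leaving by the other. Both links then meet the same component of $T[U_i]$. Every component of $T[U_i]$ meets one of these links, so $T[U_i]$ is connected. Thus $i$ is crossed, a contradiction.

There are at most twelve maximal intervals of untouched indices. Hence at least $R-37$ indices $i<R$ are crossed. For such an index, $T[U_i]$ lies wholly in $D_i$ or wholly in $N_i$, since no edge joins these two graphs.

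- In the first case, $T[U_i]$ is a gst of $D_i$, and so has at least $m$ branch vertices.
- In the second case, for each square of $N_i$, the tree $T$ contains three of its edges and both edges joining it to the rest of the necklace. The degrees of $u_j$ and $v_j$ in $T$ sum to five, so one of them is a branch vertex.

In either case, $U_i$ contains at least $m$ branch vertices of $T$. Since $Rm\ge(k-2)/4-m$, the total is at least $(R-37)m\ge k/4-39m$. □

### 5.2 A Segment That Hides Its Branch Vertices

**Lemma 5.2** *For every $t\ge1$, there is a segment $D$ with $108t+1$ clusters and $O(t^2)$ vertices, and a vector $(\bar x,\bar y)$, such that:*

- *(a) $\mathrm{opt}(D)\ge30t-2$;*
- *(b) for any set of at most $t$ clusters, $(\bar x,\bar y)$ is a convex combination of incidence vectors of gsts that have $\alpha,\omega$ as leaves and have no branch vertex in those clusters.*

*Proof* Put

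$$L=32t,\qquad \tau=L-1-2t,\qquad q=2\tau,\qquad r=6t.$$

Since $q=60t-2\le2^r$, we can assign distinct words $w(g)\in\{0,1\}^r$ to the *labels* $g\in\mathbb Z_q$. Below, $\sigma$ ranges over the signs $\pm1$. Besides $\{\alpha\}$ and $\{\omega\}$, the segment has the following clusters.

- *Rung clusters* $A_i^\sigma=\{a_i^\sigma(g):g\in\mathbb Z_q\}$, for $1\le i\le L$. The vertices $a_i^{+}(g)$ and $a_i^{-}(g)$ are joined by a *rung*.
- *Connector clusters* $C_i=\{c_i^\sigma(g):g\in\mathbb Z_q,\ \sigma=\pm1\}$, for $1\le i<L$. The vertex $c_i^\sigma(g)$ has exactly two neighbours, $a_i^\sigma(g)$ and $a_{i+1}^\sigma(g+\sigma)$.
- *Key clusters* $K_j^0,K_j^1$, for $1\le j\le r$. They contain the vertices of the following pairwise disjoint paths, two for each label $g$, each with $r$ vertices.
  - The *entry path* of $g$ has its $j$-th vertex in $K_j^{w_j(g)}$. Its first vertex is adjacent to $\alpha$, and its last to $a_1^+(g)$ and $a_1^-(g)$.
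  - The *exit path* of $g$ has its $j$-th vertex in $K_j^{1-w_j(g)}$. Its first vertex is adjacent to $a_L^+(g+\tau)$ and $a_L^-(g+\tau)$, and its last to $\omega$.

There are $2+2L+(L-1)+2r=108t+1$ clusters and $O(t^2)$ vertices.

(a) Let $T$ be a gst, and let $Q$ be its $\alpha$–$\omega$ path. After $\alpha$, the path $Q$ follows the whole entry path of some label $g$. Just before $\omega$, it follows the whole exit path of some label $g'$. These paths must use different clusters, so $w(g)=w(g')$, and hence $g=g'$. Together they occupy all key clusters.

Let $c_i^{\sigma_i}(g_i)$ be the vertex of $T$ in $C_i$. Since $C_i$ separates $\alpha$ from $\omega$, the path $Q$ contains this vertex and both its edges. Thus $Q$ visits $C_1,\dots,C_{L-1}$ in order. Between the entry and exit paths, its only edges not incident to connectors are rungs, which preserve labels. It follows that $g_1=g$, that $g_{i+1}=g_i+\sigma_i$ for $i<L-1$, and that $g_{L-1}+\sigma_{L-1}=g+\tau$. Therefore

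$$\sum_{i=1}^{L-1}\sigma_i\equiv\tau\pmod{2\tau}. \tag{3}$$

By (3), the sum has absolute value at least $\tau=L-1-2t$, so the less frequent sign occurs at most $t$ times. Consequently, $\sigma_{i-1}=\sigma_i$ for at least $L-2-2t=30t-2$ indices $i\in\{2,\dots,L-1\}$.

For such an index, $a_i^{\sigma_i}(g_i)$ is joined in $T$ to two connectors. The vertex of $T$ in $A_i^{-\sigma_i}$ is adjacent to no selected connector, so it must be joined by a rung to $a_i^{\sigma_i}(g_i)$. Hence $a_i^{\sigma_i}(g_i)$ is a branch vertex.

(b) Let $J\subseteq\{1,\dots,L/2\}$ have exactly $t$ elements, let $g$ be a label, and let $\sigma$ be a sign. For $0\le i\le L$, put $\sigma_i=-\sigma$ if $i=2j-1$ for some $j\in J$, and $\sigma_i=\sigma$ otherwise. Put $g_1=g$ and $g_{i+1}=g_i+\sigma_i$. Then $g_L=g+\sigma\tau=g+\tau$ in $\mathbb Z_q$.

Let $T(J,g,\sigma)$ consist of:

- the entry path of $g$, joined to $\alpha$ and to $a_1^\sigma(g)$;
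- the rungs $a_i^+(g_i)a_i^-(g_i)$, for $1\le i\le L$;
- the connectors $c_i^{\sigma_i}(g_i)$, for $1\le i<L$, each with both its edges;
- the exit path of $g$, joined to $a_L^\sigma(g+\tau)$ and to $\omega$.

This is a gst with $\alpha$ and $\omega$ as leaves. All its branch vertices lie in rung clusters, and $A_i^+\cup A_i^-$ contains one exactly when $\sigma_{i-1}=\sigma_i$. In particular, it contains none when $\lceil i/2\rceil\in J$. So, given at most $t$ clusters, we can choose $J$ such that no $T(J,g,\sigma)$ has a branch vertex in them.

Fix $J$, and choose $g$ and $\sigma$ uniformly and independently. For every $i$, the pair $(g_i,\sigma_i)$ is uniform on $\mathbb Z_q\times\{\pm1\}$. The vertices $\alpha,\omega$ are always selected. Every rung vertex and key vertex is selected with probability $1/q$, and every connector with probability $1/(2q)$. Every edge between a rung cluster and a connector or key cluster has probability $1/(2q)$, and every other edge has probability $1/q$.

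None of these probabilities depends on $J$. They define the required vector $(\bar x,\bar y)$. □

### 5.3 The Gap of Local Inequalities

**Proposition 5.1** *For all integers $t\ge1$ and $k\ge4400t$, there is an admissible graph $G$ with $k$ clusters and $O(kt)$ vertices such that*

$$\mathrm{LP}_t(G)=0\qquad\text{and}\qquad \mathrm{opt}(G)\ge \frac k4-1100t.$$

*Consequently,*

$$\frac k4-1100t\le\Gamma_t(k)\le\frac{k-2}{4}.$$

*Proof* Take $D$ from Lemma 5.2, and put $m=28t$. Then $D$ has at most $4m$ clusters, $\mathrm{opt}(D)\ge m$, and $k\ge156m$. By Lemma 5.1, the graph $G=G(D,m,k)$ is admissible and $\mathrm{opt}(G)\ge k/4-1092t$. It contains $O(k/t)$ copies of $D$, and so has $O(kt)$ vertices.

Let $(x^*,y^*)$ be the image of $(\bar x,\bar y)$ under the affine map that sends the incidence vector of $T$ to that of $\widehat T$. We show that $(x^*,y^*,\mathbf 0)$ satisfies every valid $t$-local inequality.

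Fix such an inequality, and let $\mathcal B$ be the set of at most $t$ clusters carrying its branch variables. Those members of $\mathcal B$ that come from copies of $D$ correspond to at most $t$ clusters of $D$. Apply Lemma 5.2(b) to these clusters, and extend the resulting trees. This expresses $(x^*,y^*)$ as a convex combination of gsts of $G$ with no branch vertex in $\mathcal B$.

Averaging their branch indicator vectors gives a point $(x^*,y^*,\hat z)\in P(G)$, with $\hat z$ equal to zero on all clusters of $\mathcal B$. The left-hand side of the inequality has the same value at this point and at $(x^*,y^*,\mathbf 0)$. So the latter satisfies it, and $\mathrm{LP}_t(G)=0$.

The upper bound on $\Gamma_t(k)$ follows from Proposition 4.2 and $\mathrm{LP}_t\ge0$. □

**Remark 5.1** For $t=1$, the instances of Proposition 5.1 give value zero for the relaxation of [1] with all inequalities (1) and (2). This remains true after adding a complete description of the convex hull of the gsts in the variables $(x,y)$, and every facet of $P(G)$ with a single branch variable. Their optimum is within an additive constant of the largest optimum of any admissible instance.

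### 5.4 Polynomial-Time Bounds

**Proposition 5.2** *For each fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish admissible graphs with $\mathrm{opt}(G)=0$ from those with $\mathrm{opt}(G)\ge k/4-k^\varepsilon$, even when the sets in (A2) are given.*

*Proof* We reduce from the Hamiltonian path problem on a graph $F$ with $m$ vertices. Define a segment $D$ with one cluster $\{(v,1),\dots,(v,m)\}$ for each vertex $v$ of $F$, together with $\{\alpha\}$ and $\{\omega\}$. Join $(u,i)$ to $(v,i+1)$ whenever $u$ and $v$ are adjacent in $F$. Join $\alpha$ to every $(v,1)$, and $\omega$ to every $(v,m)$.

An $\alpha$–$\omega$ path has at least $m+2$ vertices, and $D$ has exactly $m+2\le4m$ clusters. So every gst of $D$ is an $\alpha$–$\omega$ path, and these gsts correspond to the Hamiltonian paths of $F$.

Put $k=(156m)^{\lceil1/\varepsilon\rceil}$ and $G=G(D,m,k)$, which is constructible in polynomial time. If $F$ has a Hamiltonian path, the extension of the corresponding gst shows that $\mathrm{opt}(G)=0$. Otherwise $\mathrm{opt}(D)=\infty$, and Lemma 5.1 gives $\mathrm{opt}(G)\ge k/4-39m\ge k/4-k^\varepsilon$. □

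**Corollary 5.1** *Assume $\mathrm P\ne\mathrm{NP}$ and fix $\eta>0$. On admissible graphs, given with the sets in (A2):*

1. *no polynomial-time computable lower bound on $\mathrm{opt}(G)$ is always within $(1/4-\eta)k$ of it, whereas the bound zero is always within $k/4$;*
2. *the maximum number of non-branch vertices of a gst can be approximated in polynomial time within the ratio $3/4$, but not within $3/4+\eta$.*

*Proof* The positive statements follow from Proposition 4.2. For large $k$, an algorithm contradicting either negative statement would distinguish the two cases of Proposition 5.2 with $\varepsilon=1/2$. □

## 6 Conclusions

We have shown that the largest MBV optimum of a 2-connected graph on $n$ vertices is exactly $\lfloor(n-2)/4\rfloor$. On the admissible instances of [1], this bound determines the worst-case additive gap of the known relaxation up to a constant. The coefficient $1/4$ survives the addition of all valid inequalities with branch variables from $o(k)$ clusters. Unless P = NP, it also survives any strengthening that can be solved in polynomial time. These are worst-case statements, and they do not exclude practical gains from the facets of [1].

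Two questions remain open here. The first is the worst-case gap when the cluster size is bounded, and in particular for singleton clusters. The second is whether every $r$-connected graph on $n$ vertices has a spanning tree with at most $(n-2)/(2r)$ branch vertices. This is elementary for $r=1$, and Proposition 4.1 proves it for $r=2$.
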